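# Trade-Offs between Fairness and Interpretability: General Objectives, Group-Blind Improvements, and Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Simple classifiers are often preferred because they are easy to inspect. Kleinberg and Mullainathan (2019) and Agarwal (2020) showed that such a classifier can be replaced by one that is both more accurate and fairer. Their theorems concern two particular one-sided measures of fairness, and the replacement reads the protected attribute. We remove both restrictions. The first main result covers all convex piecewise linear fairness objectives and any number $m$ of groups. It shows that a simple classifier can be improved with the available features exactly when it can be improved by someone who sees the true labels. The second main result shows that, for almost every distribution, the improvement can be made without the protected attribute once the classifier pools $2m$ feature vectors, and that $2m$ is sharp. We also prove improvement theorems for linear classifiers. These results address both questions that Agarwal left open about fairness and interpretability.

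## 1 Introduction

Lenders, employers and universities rank applicants with the help of statistical models. Those who answer for the decisions want the models to be *accurate* and *fair*. They also want them to be *interpretable*, which usually means simple: a shallow tree, a short list of features, or a weighted sum.

The first main theorem of Agarwal (2020) says that simplicity has a cost in both of the other criteria. Every non-trivial simplification that ignores group membership is dominated in accuracy and fairness by a more complex classifier. Fairness there rewards only changes in favour of the disadvantaged group, and the better classifier moves some members of that group up the queue. The theorem therefore says nothing about symmetric criteria such as equalised odds. It also does not separate the cost of being simple from the cost of ignoring the protected attribute. Agarwal asks what happens for other fairness objectives, and for linear classifiers.

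The **first main result** (Theorem 1) answers the first question for every finite family of convex piecewise linear objectives. Suppose that a classifier which sees the true labels dominates the simple one, strictly at an admission rate where the simple one pools different scores. Then so does a classifier which sees only the features. In particular, a single replacement raises every group's true positive rate, lowers every group's false positive rate, and narrows every non-zero gap between these rates. It is no worse at any admission rate.

The **second main result** (Theorem 6) determines when the replacement can itself ignore group membership. With $m$ groups, this is possible for almost every distribution if some cell of the simple classifier contains $2m$ feature vectors. If all cells are smaller, it fails on an open set of distributions. For two groups, any two omitted binary features are enough, and one need not be.

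Finally, Theorems 8 and 9 treat linear classifiers, on binary and on continuous features.

## 2 Related Work

The model is due to Kleinberg and Mullainathan (2019), as is the idea of splitting a cell slightly enough to control the order of the cells. They prove that simple rules can be improved in accuracy and equity, under an assumption that one group is disadvantaged. Agarwal (2020) drops that assumption and introduces an error-based fairness objective. We compare our results with these in Section 3.4. We do not treat Agarwal's separate theorem on privacy.

Several papers study how information affects fairness for a single decision problem. Hardt, Price and Srebro (2016) introduce equalised odds and describe the error rates that group-dependent rules can attain. Garg, Kim and Reingold (2019) show that refining a calibrated predictor within groups improves the best available fair selection rule. Laufer, Raghavan and Barocas (2025) describe the utility and selection disparity attainable by a rule that sees the labels.

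The closest of these papers is Liang, Lu, Mu and Okumura (2024). In an information design model with two groups, they show that excluding a decision-relevant covariate is strictly suboptimal for a broad class of preferences, provided group identity is available. They also give an example in which exclusion is optimal when group identity is unavailable. In our setting, one classifier must be no worse at all admission rates at once, and we find the exact cell size at which access to group identity generically becomes unnecessary.

Our rank condition is akin to that of Crémer and McLean (1988), who use linearly independent conditional distributions to prescribe expected payments for each hidden type. The randomisation in Claim 2 is a bilinear density of the kind introduced by Sarmanov (1966).

## 3 Trade-Offs under General Notions of Fairness

**Informal Version of Result** If a cell pools sufficiently varied applicants, subdividing it can move the error statistics of all groups in any direction that increases accuracy. The direction may even change with the admission rate.

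### 3.1 Formalising the Framework

**Applicants** An applicant is a random triple $(X,G,Y)$. The feature vector $X$ lies in $\{0,1\}^k$ unless we say otherwise. The group $G$ lies in $\{1,\dots,m\}$, with $m\ge2$, and the label $Y$ is $1$ for good applicants and $0$ for bad ones. When $m=2$ we call the groups $A$ (advantaged) and $D$ (disadvantaged).

**Types and Scores** The pair $(G,Y)$ is the applicant's *type*. The vector $p\in\mathbb R^{2m}$ lists the type probabilities $p_{gy}$, which we take to be positive, and $P=\Pr[Y=1]$. An *atom* is a value $(x,g)$ of positive probability. The *score* of a set $C$ of applicants is $S(C)=\Pr[Y=1\mid C]$. For $z\in\mathbb R^{2m}$, put
$$M(z)=\sum_{g,y}z_{gy},\qquad TP(z)=\sum_g z_{g1},\qquad H=\ker M .$$

### 3.2 Classifiers

A classifier $h$ uses an observation of the applicant, and independent coins, to assign a rank $R$ that is uniform on $[0,1]$ across the population. At admission rate $r$ it admits those with $R\le r$. It is *aware* if it observes $(X,G)$, *blind* if it observes only $X$, and *omniscient* if it observes $(X,G,Y)$. Its *curve* is
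$$z_h(r)_{gy}=\Pr[R\le r,\ G=g,\ Y=y].$$

**Partitions and Cells** A *partition* assigns applicants to finitely many cells, merges cells of equal score, and ranks the cells by decreasing score. Ties inside a cell are broken uniformly. As in the earlier work, the assignment to cells may be randomised. Each cell occupies an interval $[a,b]$ of ranks, called its *range*. The curve is affine on each range, and $TP(z_h(r))$ is concave in $r$.

A *group-agnostic simplification* is a partition whose cells are sets of feature vectors. Feature selection and decision trees on $X$ are examples. A cell is *non-trivial* if it contains atoms with different scores.

**Rich Cells** Fix an observation. An applicant's *profile* $f\in\mathbb R^{2m}$ is the conditional distribution of the type given the observation. For a set $C$ determined by the observation and coins, let $\bar f_C$ and $\Sigma_C$ be the mean and covariance matrix of $f$ on $C$. The image $V(C)\subseteq H$ of $\Sigma_C$ is the span of the differences between profiles in $C$.

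**Definition** (Rich cell)**.** *The set $C$ is rich if $V(C)=H$, or equivalently, if its profiles span $\mathbb R^{2m}$.*

**Evaluating Classifiers** Accuracy at rate $r$ is $TP(z_h(r))/r$, so we compare accuracies through $TP$. Group $g$ has rates $TPR_g=z_{g1}/p_{g1}$ and $FPR_g=z_{g0}/p_{g0}$. The *odds gaps* are the differences $TPR_g-TPR_{g'}$ and $FPR_g-FPR_{g'}$.

An *objective* is a maximum of finitely many affine functions of $z$, with smaller values being fairer. Examples are the absolute odds gaps, the demographic parity gap, the error rate of the worst-off group, and Agarwal's objective
$$U_\gamma=\gamma(1-TPR_D)+(1-\gamma)FPR_A,\qquad 0<\gamma<1 .$$
Kleinberg and Mullainathan's *equity* corresponds to the objective $-(z_{D1}+z_{D0})$.

**Comparing Two Classifiers** We say that $h$ *improves* $w$ in a criterion if it is no worse at every rate. We say that $h$ *levels up* $w$ on a set $J$ of rates if both of the following hold.

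1. It improves $w$ in every $TPR_g$, every $FPR_g$ and every absolute odds gap.
2. At each rate in $J$, every $TPR_g$ is strictly higher, every $FPR_g$ is strictly lower, and every non-zero odds gap is strictly narrower.

### 3.3 Group Agnostic Case

**Theorem 1.** *Fix an observation. Let $w$ be a partition with a rich cell $C$ of range $[a,b]$. The following hold, with subdivisions that use only this observation.*

*(a) Let $U_1,\dots,U_q$ be objectives. Suppose an omniscient partition $o$ improves $w$ in accuracy and in every $U_j$, and is strictly more accurate at some rate in $(a,b)$. Then some finite subdivision $h$ of $C$ also improves $w$ in all these criteria. It is strictly more accurate throughout $(a,b)$, and strictly better in $U_j$ at every rate in $(a,b)$ at which $o$ is.*

*(b) Some finite subdivision of $C$ levels up $w$ on $(a,b)$.*

*(c) Suppose an omniscient partition $o$ is strictly more accurate than $w$ on $[a,b]\cap(0,1)$. Then some subdivision $h$ of $C$ into a continuum of cells satisfies*
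$$z_h(r)=(1-\eta(r))\,z_w(r)+\eta(r)\,z_o(r),$$
*with $0<\eta<1$ on $(a,b)$ and $\eta=0$ elsewhere. This one classifier improves $w$ in every convex function of $z$ in which $o$ does.*

The converse of (a) is immediate, since an omniscient partition may ignore what it knows. So (a) is an exact criterion for strict improvement at a rate inside a rich cell.

**Assumptions on the Data Distribution** Theorem 1 applies, with the aware observation, to *every non-trivial cell of every group-agnostic simplification* under two of Agarwal's three assumptions.

1. *Equality:* the score of the atom $(x,g)$ is a number $s(x)$ that does not depend on $g$.
2. *Denseness:* every pair $(x,g)$ has positive probability.

Indeed, such a cell contains $x,x'$ with $s(x)\neq s(x')$. For each $g$, the profiles of $(x,g)$ and $(x',g)$ span the two coordinates of group $g$. Hence the cell is rich.

The proof has two steps. We first show that every small deformation of the curve within $V(C)$ comes from some ranking. We then choose the deformation so that the gain in $TP$ is strictly concave, which makes the new ranking agree with the order of the new scores.

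**Claim 2.** *Let $w$ be a classifier, and let $C$ be the applicants it ranks in $[a,b]$. Suppose $V(C)\ne\{0\}$, and let $\lambda$ be the least positive eigenvalue of $\Sigma_C$. Let $\zeta:[a,b]\to\mathbb R^{2m}$ be Lipschitz and agree with $z_w$ at $a$ and $b$. Suppose that, almost everywhere, $\delta(r)=\zeta'(r)-\bar f_C$ lies in $V(C)$ and has Euclidean norm at most $\lambda/2$. Then $C$ can be re-ranked so that the curve on $[a,b]$ is $\zeta$.*

*Proof.* Write $\bar f=\bar f_C$, and let $\Sigma_C^+$ be the pseudoinverse of $\Sigma_C$. Give an applicant in $C$ with profile $f$ a fresh rank in $[a,b]$ with density
$$\kappa(r\mid f)=\frac{1+\langle \delta(r),\Sigma_C^+(f-\bar f)\rangle}{b-a}.$$
This is positive because $\|f-\bar f\|\le\sqrt2$. It integrates to $1$ because
$$\int_a^b\delta=z_w(b)-z_w(a)-(b-a)\bar f=0 .$$
The set $C$ has mass $b-a$, and $(b-a)\,\mathbb E[\kappa(r\mid f)\mid C]=1$, so ranks remain uniform. Given the observation, the type is independent of all coins. The derivative of the new curve is therefore
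$$(b-a)\,\mathbb E[f\,\kappa(r\mid f)\mid C]=\bar f+\Sigma_C\Sigma_C^+\delta(r)=\zeta'(r).\qquad\square$$

**Claim 3.** *Let $C$ be a cell of a partition $w$, with range $[a,b]$. Let $d:[a,b]\to V(C)$ be continuous and piecewise affine, with $TP(d)>0$ on $(a,b)$.*

*(i) For every finite set $L$ of linear functionals there is a finite subdivision $h$ of $C$ with the following property. For each $\ell\in L$ and $r\in(a,b)$ there is $\eta\in(0,1)$ such that*
$$\ell(z_h(r))=\ell(z_w(r))+\eta\,\ell(d(r)).$$

*(ii) If $d/TP(d)$ is bounded on $(a,b)$, some subdivision of $C$ into a continuum of cells has $z_h(r)=z_w(r)+\eta(r)d(r)$, with $0<\eta(r)<1$, for all $r\in(a,b)$.*

*In both cases $z_h=z_w$ outside $(a,b)$.*

*Proof.* (i) Choose knots $a=r_0<\dots<r_n=b$, with $n\ge2$, such that between consecutive knots $d$ is affine and no $\ell(d)$ takes both signs. Take $r_1$ and $r_{n-1}$ so close to the ends that each $\ell(d)$ has constant sign, possibly zero, on $(a,r_1]$ and on $[r_{n-1},b)$. For a small $c>0$, set $\eta_0=\eta_n=0$ and
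$$\eta_i=\frac{c\,(r_i-a)(b-r_i)}{TP(d(r_i))}\in(0,1)\qquad(0<i<n).$$
Let $\Delta$ interpolate the values $\eta_i d(r_i)$ linearly. Then $\Delta'\in V(C)$ and $\|\Delta'\|=O(c)$, so Claim 2 realises the curve $z_w+\Delta$.

The rank density is constant between knots. The procedure therefore assigns each applicant to one of $n$ new cells and breaks ties uniformly. The cell with range $[r_i,r_{i+1}]$ has score
$$S(C)+c\,(a+b-r_i-r_{i+1}).$$
These scores decrease strictly in $i$ and lie within $c$ of $S(C)$. Take $c$ smaller than the distance from $S(C)$ to any other score of $w$. Sorting by score then gives exactly our ranking, so it is a partition $h$.

Now let $r=(1-t)r_i+tr_{i+1}\in(a,b)$, with $0\le t\le1$. Put $\alpha=(1-t)\ell(d(r_i))$ and $\beta=t\,\ell(d(r_{i+1}))$. These numbers do not have opposite signs, and
$$\ell(d(r))=\alpha+\beta,\qquad \ell(\Delta(r))=\eta_i\alpha+\eta_{i+1}\beta .$$
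If $\alpha+\beta=0$, both vanish and any $\eta$ works. Otherwise $\ell(\Delta(r))/\ell(d(r))$ is a weighted average of $\eta_i$ and $\eta_{i+1}$, so it lies in $[0,1)$. It is clearly positive on interior pieces. It is positive on the first piece because there $\beta\neq0$, and on the last because there $\alpha\ne0$.

(ii) Put $\eta(r)=c(r-a)(b-r)/TP(d(r))$ and $\Delta=\eta d$. Since $TP(d)$ is piecewise affine and positive on $(a,b)$, we have $\eta<1$ for small $c$. On each piece, $d/TP(d)$ is a bounded ratio of affine functions, so it is Lipschitz. Hence $\Delta$ is Lipschitz with constant $O(c)$ and tends to $0$ at both ends, and Claim 2 applies. Applicants of rank $r$ have score $S(C)+c(a+b-2r)$. This decreases strictly in $r$, so the ranks are again in the order of the scores. □

*Proof of Theorem 1.* (a) Let $d=z_o-z_w$, which takes values in $H=V(C)$. On $[a,b]$ the function $TP(z_o)$ is concave and $TP(z_w)$ is affine. So $TP(d)$ is concave, non-negative and somewhere positive, and hence positive on $(a,b)$.

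Apply Claim 3(i), with $L$ consisting of $TP$ and the linear parts of all affine pieces of all the $U_j$. For each affine piece $F$ of $U_j$ and each $r\in(a,b)$, there is $\eta\in(0,1)$ with
$$F(z_h)=(1-\eta)F(z_w)+\eta F(z_o)\le(1-\eta)U_j(z_w)+\eta\,U_j(z_o).$$
The right side is at most $U_j(z_w)$, and is strictly less if $U_j(z_o)<U_j(z_w)$. Taking the maximum over the finitely many pieces proves (a).

(b) Define $v^+\in H$ by $v^+_{g1}=p_{g1}/P$ and $v^+_{g0}=-p_{g0}/(1-P)$, and let
$$d(r)=v^++rp-z_w(r).\tag{1}$$
Since $0\le z_w\le p$ coordinatewise, we have $d_{g1}>0>d_{g0}$ for every $g$. Every odds gap $\ell$ vanishes on $v^+$ and on $p$, so $\ell(d)=-\ell(z_w)$. Apply Claim 3(i) to the coordinates and the odds gaps. Each true positive rate rises, each false positive rate falls, and each gap is multiplied by a number in $(0,1)$.

(c) Apply Claim 3(ii) to $d=z_o-z_w$. On $[a,b]$, the function $TP(d)$ can vanish only at $r=0$ or $r=1$. There $d$ vanishes too, so $d/TP(d)$ is constant nearby. Hence the ratio is bounded. □

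**Parity Notions** A *parity gap* is a linear functional $\ell$ with $\ell(p)=0$, so that a lottery has gap zero. For these criteria, Theorem 1 has a counterpart that does not mention $o$.

**Theorem 4.** *Let $\Gamma$ be a finite set of parity gaps.*

*(a) Suppose $TP$ is not a linear combination of $M$ and $\Gamma$. Then every rich cell of every partition has a finite subdivision that, inside its range, strictly increases accuracy, strictly narrows each non-zero gap in $\Gamma$, and keeps zero gaps at zero. Other rates are unaffected.*

*(b) Otherwise, some linear combination of $\Gamma$ is strictly widened whenever one partition is replaced by a strictly more accurate one, at any given rate.*

*Proof.* In case (a), there is $v\in H$ on which $\Gamma$ vanishes and with $TP(v)=1$. Then $d=v+rp-z_w$ has $TP(d)\ge1-P>0$, and $\ell(d)=-\ell(z_w)$ for $\ell\in\Gamma$. Apply Claim 3(i).

In case (b), write $TP=cM+\ell^*$ with $\ell^*\in\operatorname{span}\Gamma$. Evaluating at $p$ gives $c=P$. For any partition $h$, concavity gives $TP(z_h(r))\ge rP$. Hence $|\ell^*(z_h(r))|=TP(z_h(r))-rP$. □

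For example, consider parity of true positive rates, of false positive rates, and of selection rates. Any two of these notions fall under case (a). Suitable directions are $v^+$ for the first two, $(v_{g1},v_{g0})=(p_{g1},-p_{g1})$ for the first and third, and $(p_{g0},-p_{g0})$ for the last two. All three together require a non-zero multiple of $v^+$ with $v_{g1}+v_{g0}=0$ for every $g$. This exists exactly when the groups have equal base rates.

**Remark.** *Predictive parity is not convex, but Claim 3(ii) covers it as well. On a rich cell take $d_{g1}=(z_w)_{g0}=-d_{g0}$. Each group's admitted mass is unchanged, and its share of false admissions is multiplied by $1-\eta(r)$. So every gap in precision is multiplied by $1-\eta(r)$.*

### 3.4 Differences with Respect to Previous Work

1. Agarwal's Theorem 1 improves accuracy and one weighted sum $U_\gamma$ for two groups. Theorem 1(b) implies it. It improves all $2m$ error rates and all their gaps together, for any $m$.
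2. Kleinberg and Mullainathan (2019) and Agarwal (2020) each treat fixed objectives. Theorem 1(a) is a criterion for every finite family of objectives.
3. Both papers assume that the scores are generic. The results of this section do not.
4. Both papers construct aware replacements. Section 4 constructs blind ones.

### 3.5 General Case

We next allow the simple classifier to use group membership in any way. For the earlier objectives, no assumption on the distribution is then needed.

**Theorem 5.** *Let $m=2$ and let $w$ be any aware partition. Suppose a cell $C$ contains positive mass from one of the following: a $D$-atom with score above $S(C)$; an $A$-atom with score below $S(C)$; or each of two atoms of the same group with different scores. Then some split of $C$ into two cells improves $w$ in accuracy, $TPR_D$, $FPR_A$ and equity. Inside the range of $C$, it is strictly better in accuracy and in every $U_\gamma$.*

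*Proof.* In the three cases, let $v$ be $f(x,D)-\bar f_C$, or $\bar f_C-f(x,A)$, or the higher-scoring profile minus the lower-scoring one. Note that $(\bar f_C)_{D1}\le S(C)$ and $(\bar f_C)_{A0}\le1-S(C)$. In each case $v\in V(C)$, and
$$TP(v)>0,\qquad v_{D1}+v_{D0}\ge0,\qquad v_{D1}\ge0,\qquad v_{A0}\le0,$$
with at least one of the last two inequalities strict. Apply Claim 3(i) to the constant $d=v$. One interior knot is enough. □

This contains Agarwal's Theorem 3 on *graded* simplifications. In a graded cell, the feature vectors present in one group are all present in the other. Under equality, a non-trivial graded cell therefore has its highest score at a $D$-atom or its lowest at an $A$-atom.

## 4 Trade-Offs without the Protected Attribute

**Informal Version of Result** Features carry some information about group membership as well as about labels. For almost every distribution, $2m$ feature vectors in one cell carry enough for all the conclusions of Theorem 1. Fewer do not suffice.

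### 4.1 Setup

Let $\mathcal P$ be the set of distributions that satisfy equality and denseness and have all scores in $(0,1)$. Its parameters are the mass $\mu(x)$, the group composition $\pi(x)$ and the score $s(x)$ of each feature vector. "Open" and "almost every" refer to these parameters. The blind profile of $x$ is given by
$$f(x)_{g1}=\pi_g(x)s(x),\qquad f(x)_{g0}=\pi_g(x)(1-s(x)).\tag{2}$$
The *size* of a cell is the number of feature vectors in it.

### 4.2 Result

**Theorem 6.** *Let $w$ be a group-agnostic simplification.*

*(a) For almost every distribution in $\mathcal P$, every cell of size at least $2m$ is rich for the blind observation. So Theorems 1 and 4 hold with blind subdivisions. This remains true if the cell is cut into any $2m$ or more non-empty blocks and only the block is observed.*

*(b) If all cells have size at most $2m-1$, there is a non-empty open subset of $\mathcal P$ on which every blind classifier that improves $w$ in accuracy and in all absolute odds gaps has the same curve as $w$.*

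*(c) Whatever the cell sizes, the conclusion of (b) holds on a non-empty open set for blind partitions that assign applicants to cells deterministically.*

*(d) For $m=2$ and a single objective $U_\gamma$, the threshold is $3$. If some cell has size at least $3$, then for almost every distribution a blind partition improves $w$ in accuracy and $U_\gamma$, strictly inside that cell's range. Otherwise, on a non-empty open set, every blind improvement in these two criteria has the same curve as $w$.*

In particular, suppose feature selection omits at least $\lceil\log_2 2m\rceil$ features. For almost every distribution, it can be levelled up by a blind classifier that reads any $\lceil\log_2 2m\rceil$ of them. No smaller number has this property.

Part (a) is a determinant calculation. For (b), we place the profiles of each cell on a hyperplane that meets the cone of improving directions only at zero. The difficulty is that profiles must have the product form (2). The next claim shows that enough such profiles exist.

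**Claim 7.** *Let $\nu$ be a linear functional whose coefficient vectors $\nu^1=(\nu_{g1})_g$ and $\nu^0=(\nu_{g0})_g$ are linearly independent. Let $f^\circ\in\ker\nu$ be a profile of the form (2) with positive entries. Then the profiles of the form (2) that lie in $\ker\nu$ and in any given neighbourhood of $f^\circ$ span $\ker\nu$.*

*Proof.* Suppose a functional $\omega$ vanishes on all these profiles. We show that it is a multiple of $\nu$. Write $\nu(s)=s\nu^1+(1-s)\nu^0\neq0$, and define $\omega(s)$ likewise. Let $f^\circ$ have parameters $\pi^\circ$ and $s^\circ$.

For $s$ near $s^\circ$, the hyperplane $\nu(s)^\perp$ meets a small ball around $\pi^\circ$ in a non-empty relatively open set. After normalisation, its points are compositions near $\pi^\circ$, so $\omega(s)$ is orthogonal to them. Thus $\omega(s)$ is a multiple of $\nu(s)$ for all $s$ in an interval. This is a polynomial identity in $s$, so it holds for every $s$.

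Taking $s=1$ and $s=0$ gives $\omega^1=\lambda_1\nu^1$ and $\omega^0=\lambda_0\nu^0$. Taking $s=1/2$ and using independence gives $\lambda_1=\lambda_0$. □

*Proof of Theorem 6.* (a) Let $B_1,\dots,B_{2m}$ be disjoint non-empty sets of feature vectors. The determinant of the vectors $\sum_{x\in B_j}\mu(x)f(x)$ is a polynomial in the parameters. It is non-zero at a boundary point of $\mathcal P$ where all masses are positive and everyone in $B_j$ has the $j$th type. Hence it is non-zero almost everywhere. There are only finitely many choices of the sets.

(b) Let the cells be $C_1,\dots,C_n$. We proceed in four steps.

**Step 1: a base distribution.** Let $\mu$ be uniform and fix $1>s_1>\dots>s_n>0$. Give every vector of $C_i$ the profile $f^i$ with score $s_i$ and composition $\pi_g\propto2^{gi}$. Call the resulting vector of type probabilities $p^\circ$. This distribution has two properties.

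- **(I)** Every score in $C_i$ exceeds every score in $C_{i+1}$.
- **(II)** At each boundary between consecutive ranges, $TPR_g>TPR_{g+1}$ and $FPR_g>FPR_{g+1}$ for all $g<m$.

To see (II), fix a label and compare the distributions over cells of groups $g+1$ and $g$. Their likelihood ratio is proportional to $2^i$, which increases strictly in $i$. So group $g$ has more of its mass in every proper initial sequence of cells.

Both properties are open conditions. The odds gaps are affine on each range and vanish at rates $0$ and $1$. So (II) makes the gaps between groups $g$ and $g+1$ non-negative at all rates. This also covers $n=1$.

**Step 2: separating hyperplanes.** Define the closed cone
$$K(p)=\Big\{v\in H:\ TP(v)\ge0,\ \ \frac{v_{gy}}{p_{gy}}\le\frac{v_{g+1,y}}{p_{g+1,y}}\ \text{ for all } g<m,\ y\in\{0,1\}\Big\}.$$
For small $t>0$, let
$$\nu_i(v)=TP(v)+t\sum_{y}\Big(\frac{v_{my}}{p^\circ_{my}}-\frac{v_{1y}}{p^\circ_{1y}}\Big)-c_iM(v),$$
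where $c_i$ is chosen so that $\nu_i(f^i)=0$.

This functional is non-negative on $K(p^\circ)$. If it vanishes at $v\in K(p^\circ)$, then $TP(v)=0$ and $v_{gy}/p^\circ_{gy}$ does not depend on $g$. Together with $M(v)=0$, this gives $v=0$. By compactness of the unit sphere, $\nu_i$ is therefore positive on $K(p)\setminus\{0\}$ for all $p$ near $p^\circ$.

As $t\to0$ we have $c_i\to s_i\in(0,1)$. We may thus fix $t$ so that the coefficients of each $\nu=\nu_i$ satisfy $0<\nu_{11}<\nu_{m1}$ and $\nu_{10}<\nu_{m0}<0$. Then $\nu_{11}/\nu_{m1}<1<\nu_{10}/\nu_{m0}$, so $\nu^1$ and $\nu^0$ are independent.

**Step 3: perturbation.** The space $\ker\nu_i$ has dimension $2m-1$. By Claim 7, we can give the vectors of $C_i$ linearly independent profiles in $\ker\nu_i$, arbitrarily close to $f^i$. The new distribution satisfies (I), (II), and the following.

- **(III)** For every cell and every non-zero coefficient vector $u$, we have $\sum_{x\in C_i}u_xf(x)\notin K(p)$.

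It is enough to check (III) for unit vectors $u$, and the relation $v\in K(p)$ is closed in $(v,p)$. So (III) is also an open condition. Our open set consists of the distributions satisfying (I)–(III).

**Step 4: no improvement.** Let a blind $h$ improve $w$ in accuracy and in all absolute odds gaps. At a boundary between ranges, (I) makes the set admitted by $w$ the unique most accurate choice, so $h$ admits the same set. Admission probabilities are non-decreasing in $r$. Hence, for $r$ in the range of $C_i$,
$$z_h(r)-z_w(r)=\sum_{x\in C_i}u_xf(x)$$
for some $u$. The consecutive gaps of $w$ are non-negative and $h$ does not widen them, so this vector lies in $K(p)$. By (III), $u=0$.

(c) Keep Steps 1 and 2. In each cell of size at least two, use Claim 7 to move the profile of just one vector to a different nearby profile in $\ker\nu_i$. For a proper non-empty subset $B$ of $C_i$, put
$$v_B=\sum_{x\in B}\mu(x)\big(f(x)-\bar f_{C_i}\big).$$
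The moved vector has a different share of $B$ than of $C_i$, so $v_B$ is a non-zero element of $\ker\nu_i$. Thus $v_B\notin K(p)$. These are finitely many open conditions, and we impose them together with (I) and (II).

As in Step 4, a deterministic improvement $h$ admits the same sets as $w$ at the boundaries, so it can only subdivide cells of $w$. Suppose it subdivides $C_i$, with first part $B$. At the end of the range of $B$ we have $z_h-z_w=v_B\notin K(p)$, which is a contradiction.

(d) Let $\ell=\gamma\,TPR_D-(1-\gamma)FPR_A$. For three vectors of a cell, consider the determinant with rows $(1,s(x),\ell(f(x)))$. Multiplied by $p_{D1}p_{A0}$, it is a polynomial in the parameters. It is non-zero when the three vectors have the pure types $(D,1)$, $(A,1)$ and $(A,0)$, and hence almost everywhere. When it is non-zero, some $v\in V(C)$ has $TP(v)=\ell(v)=1$. Apply Claim 3(i) with $d=v$.

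If all cells have size at most two, impose (I). In each cell $\{x,x'\}$, take $s(x)>s(x')$, with $\pi_D(x)$ near $0$ and $\pi_D(x')$ near $1$. Then $\ell(f(x))<\ell(f(x'))$, and all these conditions are open. As in Step 4, a blind improvement has $z_h-z_w=u\,(f(x)-f(x'))$ on the range of this cell, and agrees with $w$ on cells of size one. Accuracy requires $u\ge0$ and fairness requires $u\le0$. □

## 5 Trade-Offs for Linear Classifiers

**Informal Version of Result** A linear classifier ranks applicants by decreasing $\theta\cdot x$ and breaks ties uniformly. It need not follow the order of the true scores, so here we do not require the replacement to be a partition either. On binary features, every linear classifier that is not optimally accurate can be levelled up. On continuous features, a rank condition on the decision boundary gives a blind replacement. The proofs are in the appendix.

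**Theorem 8.** *Assume equality and denseness. Let $w$ rank applicants by a linear function of $x\in\{0,1\}^k$, or indeed by any function of $x$. Then either $w$ has the greatest accuracy of any aware classifier at every rate, or some aware classifier levels up $w$ on a non-empty open interval.*

**Theorem 9.** *Let $X\in\mathbb R^k$, with $k\ge2$. Suppose that, given each type, $X$ has a continuous positive density that is $O(\|x\|^{-k-1})$. Let $w$ be a linear classifier with $\theta\neq0$. Let $J\subseteq(0,1)$ be the set of rates at which the $2m$ densities are linearly independent as functions on the boundary hyperplane.*

*(a) For every Lipschitz $d:[0,1]\to H$ there is a blind classifier $h$ with $z_h=z_w+\eta d$, where $0\le\eta<1$ everywhere and $\eta>0$ on $J$. In particular, some blind classifier levels up $w$ on $J$.*

*(b) Suppose the densities are Gaussian, and any two inverse covariance matrices differ by a matrix of rank at least two. Then, for every $\theta\ne0$, the set $J$ omits at most $m(2m-1)$ rates of $(0,1)$.*

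The condition in (b) holds for almost every choice of covariance matrices. In such a model, every linear classifier is levelled up by a single blind classifier at all but finitely many rates.

## 6 Conclusion and Future Work

The conflict between simplicity and fairness holds well beyond the objectives for which it was first proved. Inside a rich cell, the features allow every improvement that the true labels allow, on a smaller scale. For almost every distribution, this needs no access to the protected attribute once a cell has $2m$ feature vectors.

Like the earlier theorems, ours assume that the distribution is known, and the improvements may be small. Our blind classifiers are designed using the joint distribution of features and groups, although they never see an individual's group. It would be useful to know how many samples are needed to find them. It also remains open to characterise the distributions on binary features that admit deterministic blind improvements.

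## Appendix

**Organisation** Section 7 gives two extensions of Section 4. Section 8 proves the theorems of Section 5.

## 7 Trade-Offs without the Protected Attribute (continued)

### 7.1 Additional Remarks

1. *Overlapping groups.* Given $q$ overlapping groups, take their non-empty intersection classes as the $m$ groups. Let $\Lambda z$ list the true and false positive masses in each of the $q$ groups and in the whole population. The linear map $\Lambda$ has rank at most $2q+2$. Choose pure types whose images form a basis of its image, and repeat the determinant argument of Theorem 6(a). For almost every distribution, every cell of size at least $2q+2$ then has $\Lambda V(C)=\Lambda H$. Using a linear right inverse, any $d$ can be replaced by one with values in $V(C)$ and the same image under $\Lambda$. So $2q+2$ feature vectors suffice for objectives that depend only on $\Lambda z$, even when there are $2^q$ intersection classes.

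2. *Continuous features remove the randomisation.* Dvoretzky, Wald and Wolfowitz (1951) prove the following. Given finitely many finite atomless measures $\rho_i$, and finitely many non-negative measurable functions $\phi_j$ that sum to one, there is a measurable partition $(B_j)$ with $\rho_i(B_j)=\int\phi_j\,d\rho_i$ for all $i,j$. Claims 2 and 3 did not use finiteness of the feature space. Suppose $X$ is atomless and $C$ is a set of feature values. Apply this theorem to the $2m$ type measures on $C$ and the assignment probabilities of a finite blind subdivision. The result is a deterministic blind subdivision with the same curve.

## 8 Trade-Offs for Linear Classifiers (continued)

### 8.1 Proofs

*Proof of Theorem 8.* Call the sets on which the ranking function is constant *levels*. If $w$ is not optimally accurate, there are $x,x'$ with $s=s(x)<s(x')=s'$ such that the level of $x$ comes no later than that of $x'$.

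**Case 1: the levels coincide.** This level is rich. Let $[a,b]$ be its range and let $d$ be as in (1). For small $c>0$, Claim 2 realises the curve $z_w+c(r-a)(b-r)d$. As in the proof of Theorem 1(b), this levels up $w$ on $(a,b)$.

**Case 2: the levels have ranges $[a,b]$ and $[a',b']$, with $b\le a'$.** Let $Q=\{v\in H: v_{g1}\ge0\ge v_{g0}\text{ for all }g\}$. The linear functionals
$$\alpha_g(v)=\frac{(1-s)v_{g1}-s\,v_{g0}}{s'-s},\qquad \beta_g(v)=\frac{(1-s')v_{g1}-s'v_{g0}}{s'-s}$$
are non-negative on $Q$. They satisfy
$$s'\alpha_g-s\beta_g=v_{g1},\qquad(1-s')\alpha_g-(1-s)\beta_g=v_{g0}.\tag{3}$$

Let $\phi$ rise linearly from $0$ to $1$ on $[a,b]$, equal $1$ on $[b,a']$, fall linearly to $0$ on $[a',b']$, and vanish elsewhere. Put
$$\Delta(r)=\phi(r)v^++c'(r-a)(b-r)\big(rp-z_w(r)\big)\mathbf 1_{[a,b]}(r).$$
For small $c'>0$, the derivative $\Delta'$ satisfies the inequalities defining $Q$ strictly on $(a,b)$. Also $-\Delta'\in Q$ on $(a',b')$, and $\Delta$ is locally constant outside these two ranges. In particular $\Delta_{g1}>0>\Delta_{g0}$ on $(a,b')$.

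At rate $r$, increase the admitted mass of each atom $(x',g)$ by $c\,\alpha_g(\Delta(r))$, and decrease that of $(x,g)$ by $c\,\beta_g(\Delta(r))$. By (3), this changes the curve by $c\Delta$, so the total admitted mass is still $r$.

We check that each atom's admitted mass is still non-decreasing in $r$. On $(a,b)$, this holds for $(x',g)$ because $\alpha_g(\Delta')\ge0$. It holds for $(x,g)$ when $c$ is small, because $w$ admits that atom at a constant positive speed there. On $(a',b')$ the same reasoning applies with the roles exchanged. The masses still run from $0$ to the full mass of each atom, so they define the rank distributions of a classifier $h$.

This classifier raises every $TPR_g$ and lowers every $FPR_g$ on $(a,b')$. It multiplies every odds gap by $1-cc'(r-a)(b-r)$ on $(a,b)$, and leaves the gaps unchanged elsewhere. So it levels up $w$ on $(a,b)$. □

*Proof of Theorem 9.* (a) Take $\|\theta\|=1$, and let $\rho_\tau(x)$ be the joint density of $X$ and type $\tau$. The blind profile is $f_\tau=\rho_\tau/\sum_\sigma\rho_\sigma$. By the decay assumption and dominated convergence, $\theta\cdot X$ has a continuous positive density. For the same reason, the conditional first and second moments of $f$ given $\theta\cdot X=t$ are continuous in $t$. The conditional mean at the threshold for rate $r$ is $z_w'(r)$.

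Fix $r_0\in J$. The conditional covariance of $f$ on the corresponding hyperplane is positive definite on $H$. To see this, suppose $u\in H$ and $\langle u,f\rangle$ equals a constant $c$ there. Then $\sum_\tau(u_\tau-c)\rho_\tau=0$ on the hyperplane. Independence gives $u_\tau=c$ for all $\tau$, and so $u=0$.

Let $C_\epsilon$ be the applicants with ranks in $[r_0-\epsilon,r_0+\epsilon]$. As $\epsilon\to0$, the matrix $\Sigma_{C_\epsilon}$ converges to this conditional covariance, and the supremum of $\|z_w'-\bar f_{C_\epsilon}\|$ over the interval tends to $0$. So for small $\epsilon$ the set $C_\epsilon$ is rich, and this supremum is at most $\lambda/4$, with $\lambda$ as in Claim 2.

Let $\eta_0<1$ be a tent function that is positive exactly on $(r_0-\epsilon,r_0+\epsilon)$, and so small that $\|(\eta_0d)'\|\le\lambda/4$. Claim 2 gives a blind classifier with curve $z_w+\eta_0d$.

Countably many such intervals cover $J$. Using the classifier of the $n$th interval with probability $2^{-n}$ gives the required $h$. Taking $d$ as in (1) levels up $w$ on $J$.

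(b) The difference of two log-densities is a quadratic polynomial. In coordinates $x=t\theta+u$, with $u\perp\theta$, it has the form
$$B(u)+\langle t\beta+\beta',u\rangle+\psi(t),$$
where $B$ is a quadratic form and $\beta,\beta'\perp\theta$. If it is constant in $u$ for two values of $t$, then $B=0$ and $\beta=\beta'=0$. Its Hessian then has rank at most one, contrary to the assumption. So each of the $m(2m-1)$ pairs of types has a constant difference on at most one boundary hyperplane.

On any other boundary hyperplane, choose a line along which all the differences are non-constant polynomials. In one direction along this line, each ratio of two densities tends to $0$ or to $\infty$. In any non-trivial linear combination of the densities, one term therefore dominates all the others, and the combination is not identically zero. Hence the corresponding rate lies in $J$. □
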